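# GLOBAL SUM UNDER THE SPECTRAL DIAMETER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $A$ be the adjacency matrix of a $d$-regular directed graph on $n$ vertices. If a polynomial $p$ of degree $m$ with $p(0)=1$ satisfies $\|p(A-dI)-J/n\|<1/(n-1)$, then the diameter is at most $m$. Faber left open whether the exact global sum can then be found in $m$ steps with short messages. We show that in general it cannot. Whenever $m/w$ is large, there are graphs satisfying the condition on which, for values of at least $\log n$ bits, every algorithm sending $w$ numbers per edge per step needs $m+\Omega(m/w)$ steps, even if it is nonlinear or randomized. The examples are directed, have loops, and are not vertex transitive. Conversely, with shared randomness and error probability $1/n$, messages of $O(m)$ numbers always suffice to finish in $m+2$ steps. By the lower bound, this order of message length is optimal.*

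A *network* here is a directed graph on $n$ vertices in which every vertex has $d$ incoming and $d$ outgoing edges. Loops are allowed and parallel edges are not. Each vertex is a processor that knows the graph and holds a value in $\{0,\dots,M-1\}$, where $M\ge2$. In the *global sum* problem of Faber [1], every processor must output the exact sum of the values. Each edge carries one message per time step, and processors may store and compute anything.

Messages in [1] are limited to $O(\log nM)$ bits. We say that an algorithm *uses $w$ words* if every message is one of at most $(nM)^w$ symbols. A *randomized* algorithm may use a random string shared by all processors. On each input, all its outputs must be correct with probability at least $1-1/n$.

Let $A$ be the adjacency matrix, $J$ the all-ones matrix and $\|\cdot\|$ the spectral norm. Suppose that $p$ is a real polynomial of degree $m\ge1$ with

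$$p(0)=1,\qquad \Big\|p(A-dI)-\frac Jn\Big\|<\frac1{n-1}.\tag{1}$$

Then the diameter $D$ is at most $m$. This is the test of Chung, Faber and Manteuffel [2], quoted as Theorem 4 in [1]. Indeed, $E=np(A-dI)-J$ has zero row and column sums, so its entries are at most $(1-1/n)\|E\|<1$ in absolute value, and $p(A-dI)$ has no zero entry. Gathering and broadcasting on trees therefore gives the sum in $2m$ steps with one word. Faber showed that (1) gives an approximate mean in $m$ steps [1; Theorem 5], and left the exact version open.

**Problem A.** *Does (1) imply that global sum can be done in $m$ steps with $O(1)$ words? If not, how many more steps or words are needed?*

We know of no earlier progress on this problem. Hendrickx, Jungers, Olshevsky and Vankeerberghen [3] found a graph on which memoryless linear iterations need more than $D$ steps. Since $m$ can exceed $D$, bounds of that kind do not decide Problem A. Rai and Dey [4] and Tripathy and Ramamoorthy [5] bounded the rate at which acyclic networks can deliver a sum. We borrow their device of bottleneck edges accompanied by direct side paths. The new difficulty is to build a bottleneck that obstructs the exact sum while one polynomial approximates $J/n$ on the whole graph.

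**Theorem 1.** *Let $w\ge1$, $k\ge0$ and $m\ge5250\,w(k+13)$ be integers. There are a network $G$ and a polynomial of degree $m$ satisfying (1) such that, for every $M\ge n$, no deterministic or randomized algorithm using $w$ words does global sum on $G$ in $m+k$ steps.*

The proof consists of a construction and Theorems 2 to 4. Theorem 5 is the converse.

Discussion. We arrange $H^2$ sources in rows and levels, and make them share $2H$ narrow edges. One narrow edge adds up the values in a row at widely separated scales, as in superposition coding [6]. A receiver rescales the result to its own level. Lower levels then become negligible, and higher levels are cancelled by side paths. Paths have positive weight, so the cancellation is done by a factor of $p$ that annihilates a geometric sequence. An exact algorithm cannot neglect the lower levels.

**Construction.** Fix integers $k\ge0$, $H\ge\max(k,30)$ and $\tau\ge500H$. For a large integer $q$, put

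$$L=50H,\quad m=2\tau+L-k,\quad d=q^4,\quad n_0=q^{2L+2},\quad \varepsilon=d^2/n_0=q^{6-2L},\quad\theta=q^{-1/2}.$$

Until the end of Theorem 4, asymptotic notation refers to $q\to\infty$, with constants depending on $H$ and $\tau$. The *weight* of a walk of length $\ell$ is $d^{-\ell}$. Square brackets around a statement denote its indicator.

*Tubes.* Let $a=(\alpha,i)$ and $b=(\beta,j)$ range over $\{1,\dots,H\}^2$. We call $i$ the *level* of $a$. Tube $a$ consists of $\tau+1$ cells of $d$ vertices each, with all possible edges from each cell to the next. Mark a vertex $u_a$ in its first cell and a vertex $v_a$ in its last.

*Links.* Let $\ell\ge4$ and $0\le\omega<q^{-\ell-9}$. A *link* from $x$ to $y$ of length $\ell$ and weight $\omega$ is an acyclic graph, with new interior vertices, containing exactly $\lfloor\omega d^\ell\rfloor$ paths from $x$ to $y$, all of length $\ell$. To build it, write

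$$\lfloor\omega d^\ell\rfloor=\sum_{t=0}^{\ell-4}c_tq^{3t},\qquad 0\le c_t<q^3,$$

and take edges $x\to x'$ and $y'\to y$. For each $c_t>0$, join $x'$ to $y'$ through $\ell-3$ layers, with consecutive layers completely joined. The first layer has $c_t$ vertices, the next $t$ have $q^3$ each, and the rest have one each. A link has $O(q^3)$ vertices, and only one edge at each of $x$ and $y$. Links with no paths are omitted.

Take $2H$ disjoint new edges $e_1,\dots,e_H,e'_1,\dots,e'_H$ and call them *narrow*. Define the integer intervals

$$\mathcal L_1=[L-k-11,\;L+1]\ \subset\ \mathcal L_2=[L-21H,\;L+21H].$$

Add the following links.

(a) For each $a=(\alpha,i)$, add two links of length $L/2$ from $v_a$. One goes to the tail of $e_\alpha$ and has weight $q^{9i-L}$. The other goes to the tail of $e'_i$ and has weight $q^{-L}$.

(b) For each $b=(\beta,j)$ and $\ell\in\mathcal L_1$, add links of length $\ell-L/2-1$ into $u_b$. There is one of weight $q^{10-L-9j}$ from the head of each $e_\alpha$ with $\alpha\ne\beta$, and one of weight $q^{10-L}$ from the head of each $e'_i$ with $i<j$.

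These weights are in the allowed range and need no rounding. For $\ell\in\mathcal L_1$, the paths of length $\ell$ that they create from $v_a$ to $u_b$ have total weight $\varepsilon N_{ab}$, where

$$N_{ab}=q^{9(i-j)}[\alpha\ne\beta]+[i<j].$$

(c) Put $\gamma(\ell)=q^{9H}\theta^{\ell-L-1}$. Whenever $i>j$ or $a=b$, add for each $\ell\in\mathcal L_2$ a link from $v_a$ to $u_b$ of length $\ell$ and weight

$$\varepsilon\big(\gamma(\ell)+[\ell\le L+1]-N_{ab}[\ell\in\mathcal L_1]\big).$$

This is nonnegative because $\gamma(\ell)\ge q^{9H}\ge N_{ab}$ on $\mathcal L_1$. Since $\gamma\le q^{20H-11}$ on $\mathcal L_2$, it is at most $q^{6-80H}<q^{-\ell-9}$. Rounding changes it by less than $d^{-\ell}\le\varepsilon q^{-9}$.

Call the resulting graph $F$ and its vertex set $U$. Let $W$ be the set of its vertices outside the tubes. Then $|U|=O(d)$, and vertices of $W$ have degrees $O(q^3)$. For large $q$, all in-degrees and out-degrees in $F$ are at most $d$.

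A *passage* is a path from some $v_a$ to some $u_b$ with interior in $W$. Let $\varepsilon h_{ab}(\ell)$ be the total weight of the passages of length $\ell$ from $v_a$ to $u_b$. For all integers $\ell$, put $r_{ab}(\ell)=h_{ab}(\ell)-[\ell\le L+1]$. The weights were chosen so that

$$r_{ab}(\ell)-\theta r_{ab}(\ell-1)=\begin{cases}O(q^{-9}),&\ell\ge L-k-10,\\ O(q^{L-k-11-\ell}),&\ell\le L-k-11.\end{cases}\tag{2}$$

To check this, suppose first that (c) does not apply to $a,b$. Then $N_{ab}=1+O(q^{-9})$, so $r_{ab}$ is $O(q^{-9})$ from $L-k-11$ onward and is $-1$ before that.

If (c) applies, then $r_{ab}$ is $-1$ below $\mathcal L_2$, is $\gamma+O(q^{-9})$ on $\mathcal L_2$, and is $0$ above it. As $\gamma(\ell)=\theta\gamma(\ell-1)$, only the two ends need attention. There $\gamma(L+21H)=O(q^{-9})$ and $\gamma(L-21H)\le q^{21H-k-11}$, as required.

*The bulk.* Take the $n_0$ vertices $(c_1,\dots,c_L;c)$ with entries in $\{0,\dots,q^2-1\}$. Join each to all vertices $(c_2,\dots,c_L,*\,;*)$. This is a blown-up de Bruijn graph of degree $d$. Let $Q$ be its adjacency matrix divided by $d$. Then $Q^t=J/n_0$ for $t\ge L$, and the rows and columns of $Q^t$ have Euclidean norm at most $q^{-t}$ for $t<L$.

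Choose $d|U|-|E(F)|=O(q^8)$ edges of the form

$$(0,c_2,\dots,c_L;0)\to(c_2,\dots,c_L,1;0),\qquad c_2,\dots,c_L\ne0,$$

and call them *ports*. Their tails are distinct, and so are their heads. The word of a head contains no zero and the word of a tail begins with zero. Hence **no bulk walk of length less than $L$ leads from the head of a port to the tail of a port.**

Delete the ports. Give each of their tails one edge into $U$, and each of their heads one edge from $U$, so that all vertices of $U$ reach in-degree and out-degree $d$. This is the network $G$. It has $n=n_0+|U|$ vertices.

**Theorem 2.** *Suppose that $H\ge5w(k+12)$, that $q$ is large and that $M\ge n$. Then no deterministic or randomized algorithm using $w$ words does global sum on $G$ in $m+k$ steps.*

**Proof.** Put $T=m+k=2\tau+L$. Give $u_a$ the value $x_a$, and give all other vertices the value zero.

A walk of length at most $T$ from $u_a$ to $v_b$ begins by running through tube $a$. Unless it stops there, it ends by running through tube $b$, and the part in between has length at most $L$. This is too short to run through a tube. It is also too short to visit the bulk, which takes at least $L+2$ edges. So that part is a passage, and we have three facts.

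1. If the walk avoids the narrow edges, then $a=b$ or $a$ has a higher level than $b$.
2. If it uses a narrow edge, then $a\ne b$.
3. A narrow edge on it is preceded by $\tau+L/2$ edges and followed by at least $\tau+L/2-k-12$ edges.

Call a message *live* if it is sent on a narrow edge at one of the steps $\tau+L/2+1,\dots,\tau+L/2+k+12$. There are $2H(k+12)$ live messages.

A *chain* is a sequence of messages sent along a walk at increasing steps, all at most $T$. Let $\mathcal M_b$ consist of the messages on narrow edges that occur in a chain from some $u_a$ to $v_b$. By fact 3 they are live. By fact 2 none of them depends on $x_b$. Tracing messages backward and using fact 1, we see that, once the random string is fixed, the output of $v_b$ is determined by $\mathcal M_b$, by $x_b$, and by the values at levels higher than that of $b$.

Call $x=(x_a)$ *good* if the algorithm is correct on each of the $H^2$ inputs obtained by setting one coordinate of $x$ to zero. Since $H^2/n\le1/2$, we can fix the random string so that at least half of all $x$ are good.

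We claim that a good $x$ is determined by its live messages and its sum $\sigma$. The argument is successive decoding, as in the acyclic bound for index coding [7]. Suppose that good inputs $x\ne x'$ share these data, and choose $b$ of highest level with $x_b\ne x'_b$. Set coordinate $b$ to zero in both. This does not change $\mathcal M_b$, so $v_b$ gives the same output on the two new inputs. Thus $\sigma-x_b=\sigma-x'_b$, a contradiction.

It follows that

$$\tfrac12M^{H^2}\le H^2M\,(nM)^{2H(k+12)w}.$$

Since $M\ge n\ge2H^2$, we get $H^2\le2+4H(k+12)w\le2+\frac45H^2$, which is false. ∎

Discussion. The same proof covers linear algorithms that send $w$ real numbers per edge per step. It then gives an injective linear map from $\mathbb R^{H^2}$ into a space of dimension $1+2H(k+12)w$.

It remains to verify (1). Index rows by the tails of edges, list the bulk before $U$, and write

$$P=\frac Ad=\begin{pmatrix}Q-Y&X\\X'&S\end{pmatrix},$$

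where $Y$ accounts for the deleted ports. Let $\mathbf 1$ be the all-ones vector of the appropriate size. Define the following power series in $z$:

$$R=(I-zS)^{-1},\qquad Q_*=\sum_{t<L}z^tQ^t,\qquad V=\begin{pmatrix}zQ_*X\\I\end{pmatrix},\qquad V'=\begin{pmatrix}zX'Q_*&I\end{pmatrix},$$

$$\varphi=VR\mathbf 1,\qquad\varphi'^T=\mathbf 1^TRV',\qquad\psi=z\mathbf 1^TXR\mathbf 1,\qquad\rho=\frac{z^L}{n_0+z^L\psi}.$$

**Theorem 3.** *There is a matrix polynomial $\Pi$ of degree less than $2L$ such that*

$$(I-zP)^{-1}=\Pi+VRV'+\rho\Big(\frac J{1-z}-\varphi\mathbf 1^T-\mathbf 1\varphi'^T+(1-z)\varphi\varphi'^T\Big).\tag{3}$$

**Proof.** Put $\Lambda=z^2XRX'-zY$ and $Z=(I-zQ-\Lambda)^{-1}$. Block inversion gives

$$(I-zP)^{-1}=\begin{pmatrix}0&0\\0&R\end{pmatrix}+\begin{pmatrix}I\\zRX'\end{pmatrix}Z\begin{pmatrix}I&zXR\end{pmatrix}.\tag{4}$$

We have $(I-zQ)^{-1}=Q_*+\kappa\mathbf 1\mathbf 1^T$, where $\kappa=z^L/(n_0(1-z))$. By the choice of ports, a product of $X'$, $Y$ or $\Lambda$, then $Q_*$, then $X$, $Y$ or $\Lambda$ is zero. So when $Z$ is expanded in powers of $\Lambda$, the factor $Q_*$ survives only at the ends of a product. Therefore

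$$Z=Q_*+Q_*\Lambda Q_*+\frac{\kappa}{1-\kappa\mathbf 1^T\Lambda\mathbf 1}\,(I+Q_*\Lambda)\mathbf 1\mathbf 1^T(I+\Lambda Q_*).$$

Substituted into (4), the first two terms and the block $R$ give $\Pi+VRV'$. Here $\Pi$ is $Q_*-zQ_*YQ_*$ on the bulk and zero elsewhere.

Regularity gives $X\mathbf 1=Y\mathbf 1$ and $X'\mathbf 1=(I-S)\mathbf 1$. Hence

$$zRX'\mathbf 1=\mathbf 1-(1-z)R\mathbf 1,\qquad\Lambda\mathbf 1=-z(1-z)XR\mathbf 1,$$

and the corresponding identities hold for column sums. In particular $\mathbf 1^T\Lambda\mathbf 1=-(1-z)\psi$. The last term of $Z$ thus contributes

$$\frac{\rho}{1-z}\big(\mathbf 1-(1-z)\varphi\big)\big(\mathbf 1-(1-z)\varphi'\big)^T,$$

which is the rest of (3). ∎

**Theorem 4.** *As $q\to\infty$,*

$$\Big\|\frac{P^m-\theta P^{m-1}}{1-\theta}-\frac Jn\Big\|=o(1/n).$$

**Proof.** The *size* of a power series is the sum of the norms of its coefficients. Size is submultiplicative, and bounds on series below refer to it. We write $[z^t]$ for a coefficient and $\mathbf 1_x$ for the indicator vector of a vertex $x$. Note that $d\le n^{1/100}$, and that $V,V'$ are $O(1)$ and have degree at most $L$.

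Let $R_{\rm tu}$ and $R_W$ be the parts of $R$ that count walks staying inside the tubes and inside $W$. They are polynomials of size $O(1)$, of degree $\tau$ and of degree less than $2L$ respectively. Let $C$ and $C'$ consist of the entries of $S$ from $W$ to the tubes and from the tubes to $W$. Each has $O(1)$ nonzero entries. Passages are counted by

$$\Gamma=z^2C'R_WC=\varepsilon\sum_{a,b,\ell}h_{ab}(\ell)z^\ell\,\mathbf 1_{v_a}\mathbf 1_{u_b}^T=O(q^{6-80H})=O(n^{-3/4}).$$

Sorting walks in $F$ by their number of passages gives

$$R=R_W+(I+zR_WC)\,R_{\rm tu}\sum_{j\ge0}(\Gamma R_{\rm tu})^j\,(I+zC'R_W).$$

Thus $R=R_0+R_1+O(n^{-3/2})$, where $R_0$ and $R_1$ count walks with no passage and with one passage. The series $R_0$ is $O(1)$ and has degree at most $\tau+4L$, while $R_1=O(n^{-3/4})$.

Put $V_1=V(I+zR_WC)$ and $V_1'=(I+zC'R_W)V'$. These have degree at most $3L$. Define vector polynomials

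$$f_a=V_1R_{\rm tu}\mathbf 1_{v_a}=\sum_\mu f_{a,\mu}z^\mu,\qquad g_b^T=\mathbf 1_{u_b}^TR_{\rm tu}V_1'=\sum_\nu g_{b,\nu}^Tz^\nu.$$

Let $t$ be $m-1$ or $m$, so that $t>\tau+10L$. We compute $P^t$ by taking the coefficient of $z^t$ in each part of (3).

*The terms $\Pi+VRV'$.* Both $\Pi$ and $VR_0V'$ have degree less than $t$. So the contribution is

$$[z^t]VR_1V'+O(n^{-3/2})=\varepsilon\sum_{a,b,\mu,\nu}h_{ab}(t-\mu-\nu)\,f_{a,\mu}g_{b,\nu}^T+o(1/n).\tag{5}$$

*The term $\rho J/(1-z)$.* The series $\psi$ has nonnegative coefficients. Since $\mathbf 1^TX=\mathbf 1^T(I-S)$, we have $\psi(1)=|U|=O(d)$. Hence $\rho(1)=1/n$ and

$$\rho=z^L/n_0-z^{2L}\psi/n_0^2+O(d^2/n^3).$$

The part of $\psi$ coming from $R_0$ has degree less than $t-2L$, and the rest is $O(dn^{-3/4})$. So the coefficients of $\rho$ beyond degree $t$ sum to $O(dn^{-11/4})$. As $\|J\|=n$, the contribution is $J/n+o(1/n)$.

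*The terms $\rho\varphi\mathbf 1^T$ and $\rho\mathbf 1\varphi'^T$.* Put $\varphi_0=VR_0\mathbf 1$. This is $O(\sqrt d)$ and has degree at most $\tau+5L<t-L$. Also

$$\varphi=\varphi_0+O(\sqrt d\,n^{-3/4}),\qquad\rho=z^L/n_0+O(d/n^2).$$

So $[z^t]\rho\varphi=O(dn^{-7/4})$, and multiplication by $\mathbf 1^T$ leaves $O(dn^{-5/4})=o(1/n)$. The other term is treated in the same way, with $\varphi_0'^T=\mathbf 1^TR_0V'$.

*The last term.* By the same estimates, this contributes $n_0^{-1}[z^{t-L}](1-z)\varphi_0\varphi_0'^T+o(1/n)$. Now

$$\varphi_0=VR_W\mathbf 1+\varphi_1+zV_1R_{\rm tu}C'R_W\mathbf 1,\qquad\text{where }\varphi_1=V_1R_{\rm tu}\mathbf 1.$$

The first summand has degree at most $3L$, too low to affect the coefficient. The third is $O(1/d)$, because the coefficients of $R_W\mathbf 1$ have entries at most $1$. It therefore contributes $O(d^{-1/2}/n)$. So we may replace $\varphi_0$ by $\varphi_1$, and likewise $\varphi_0'^T$ by $\varphi_1'^T=\mathbf 1^TR_{\rm tu}V_1'$.

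Summing along the tubes shows that $(1-z)R_{\rm tu}\mathbf 1$ and $-dz\sum_aR_{\rm tu}\mathbf 1_{v_a}$ differ only in degrees $0$ and $1$. Hence, up to terms of degree at most $3L+1$,

$$(1-z)\varphi_1=-dz\sum_af_a,\qquad(1-z)\varphi_1'=-dz\sum_bg_b.$$

The polynomial $\Xi=(1-z)^2\varphi_1\varphi_1'^T$ therefore agrees with $d^2z^2\sum_{a,b}f_ag_b^T$ in all degrees above $\tau+6L+2$. Since $\Xi(1)=0$, the coefficient of $z^{t-L}$ in $\Xi/(1-z)$ is minus the sum of the coefficients of $\Xi$ beyond degree $t-L$. The contribution is thus

$$-\varepsilon\sum_{a,b,\mu,\nu}[t-\mu-\nu\le L+1]\,f_{a,\mu}g_{b,\nu}^T+o(1/n).\tag{6}$$

Adding the four contributions, and combining (5) with (6), we obtain

$$P^t-\frac Jn=\varepsilon\sum_{a,b,\mu,\nu}r_{ab}(t-\mu-\nu)\,f_{a,\mu}g_{b,\nu}^T+o(1/n).\tag{7}$$

We next bound the vectors in (7). The polynomial $R_{\rm tu}\mathbf 1_{v_a}$ has degree $\tau$, and its coefficients have $\ell_1$ norm $1$. The column sums of $X$ are at most $1$, those of $C$ are $O(1/d)$, and those of $S$ restricted to $W$ are $O(1/q)$. The columns of $Q^j$ have Euclidean norm at most $q^{-j}$ for $j<L$. So $[z^j]V_1$ has norm $O(q^{1-j})$ as a map from $\ell_1$ to $\ell_2$. It follows that

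$$\|f_{a,\mu}\|=O\big(\min(1,q^{\tau+1-\mu})\big).$$

Using rows instead of columns gives the same bound for $g_{b,\nu}$. With $\ell=m-\mu-\nu$, we get

$$\|f_{a,\mu}\|\,\|g_{b,\nu}\|=O\big(\min(1,q^{\ell+2-L+k})\big).$$

By (2), the product of this with $r_{ab}(\ell)-\theta r_{ab}(\ell-1)$ is $O(q^{-9})$ for every $\ell$. The sum in (7) has $O(1)$ terms, so

$$\|P^m-\theta P^{m-1}-(1-\theta)J/n\|=O(\varepsilon q^{-9})+o(1/n).$$

Since $\varepsilon q^{-9}=1/(qn_0)$, the theorem follows. ∎

**Proof of Theorem 1.** Put $H=5w(k+13)$, and then increase $k$ by one if $m+k$ is odd. Now $\tau=(m+k-50H)/2$ is an integer, $\tau\ge500H$, and $H\ge5w(k+12)$. For large $q$, Theorem 4 gives (1) with

$$p(\xi)=\frac{(1+\xi/d)^{m-1}(1+\xi/d-\theta)}{1-\theta},$$

and Theorem 2 gives the lower bound. ∎

We now show that longer messages remove all but two of the extra steps. The idea is to dither the values modulo one, so that the error of $p$ becomes random noise. This is borrowed from computation over noisy channels [8].

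**Theorem 5.** *There is an absolute constant $C_0$ such that, on every network satisfying (1) and for every $M\ge2$, a randomized algorithm using $C_0m$ words does global sum in $m+2$ steps.*

**Proof.** If $n<100$, we flood all the values in $D\le m$ steps. So assume $n\ge100$. Transpose $A$, so that multiplication by $A$ is one communication step, and write

$$np(A-dI)=\sum_{j=0}^mc_jA^j=J+E.$$

Put $\Delta=\max(d,3)$ and $\delta=(11\Delta)^{-1/3}<0.312$. For each vertex $b$, choose $\Delta$ vertices from which $b$ can be reached in at most two steps. Let $K$ be the 0–1 matrix whose row $b$ marks them. Multiplication by $K$ takes two steps with one number per edge: fix a path for each marked pair and add at the middle vertex, as in [1; Theorem 6]. We have $K(J+E)/\Delta=J+E'$, where every row of $E'$ has squared norm at most

$$\|E\|^2/\Delta\le(100/99)^2/\Delta\le12\delta^3.$$

Fix a prime $\pi$ with $nM\le\pi\le2nM$. Let $\sigma$ be the sum of the values $x_a$. One *trial* uses independent shared random numbers: $\lambda$, uniform modulo $\pi$, and $r_a$, uniform in $[0,1)$, for each vertex $a$. Vertex $a$ forms $z_a\in[-\frac12,\frac12)$ with

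$$z_a\equiv\lambda x_a/\pi+r_a\pmod 1.$$

The $z_a$ are uniform, independent, and independent of $\lambda$.

For an integer $\Lambda\ge2$, the processors compute

$$y=K\sum_j\lfloor\Lambda c_j/\Delta\rfloor A^j\lfloor\Lambda z\rfloor\pmod{\Lambda^2}$$

in $m+2$ steps by Horner's rule. Modulo one, each entry of $y/\Lambda^2$ is within $\big((m+1)\Delta^{m+1}+2n\big)/\Lambda$ of the corresponding entry of $(J+E')z$. Since $D\le m$, we have $n\le(d+1)^m$. So some $\Lambda=\Delta^{O(m)}$ makes this error at most $\delta/100$.

After subtracting $\sum_ar_a$, vertex $b$ holds $\lambda\sigma/\pi+\zeta_b$ modulo one. Here $\zeta_b$ depends only on $z$ and is within $\delta/100$ of $(E'z)_b$. The latter has mean zero and variance at most $\delta^3$.

Say that a candidate $\sigma'\in\{0,\dots,nM-1\}$ *passes* if the number held by $b$ is within $1.01\delta$ of $\lambda\sigma'/\pi$ modulo one. By Chebyshev's inequality, $\sigma$ fails with probability at most $\delta<1/3$. If $\sigma'\ne\sigma$, then $\lambda(\sigma-\sigma')$ is uniform modulo $\pi$ and independent of $\zeta_b$. So $\sigma'$ passes with probability at most

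$$2.02\delta+1/\pi\le2.08\delta<0.65.$$

Run $t$ independent trials in parallel, and let each vertex output a candidate that passes at least $2t/3$ of them. By the Chernoff bound, a given vertex misjudges a given candidate with probability $\Delta^{-\Omega(t)}$. So some $t=O(\log(nM)/\log\Delta)$ makes the total error probability at most $1/n$. Each message is one of $\Lambda^{2t}=(nM)^{O(m)}$ symbols. ∎

**Corollary 6.** *Consider all networks satisfying (1) with a polynomial of degree $m$, and all $M\ge n$. As $m\to\infty$:*

*(i) for each fixed $w$, the worst-case number of steps with $w$ words is $m+\Theta(m)$, for deterministic and for randomized algorithms;*

*(ii) the least number of words with which randomized algorithms always finish in $m+2$ steps is $\Theta(m)$.*

**Proof.** The upper bounds are the tree algorithm and Theorem 5. For the lower bounds, apply Theorem 1 with $k=\lfloor m/(5250w)\rfloor-13$ in (i), and with $k=2$ in (ii). ∎

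**Remark.** The construction uses the direction of the edges in an essential way, and Problem A remains open for undirected graphs and for vertex transitive graphs. We also do not know whether Theorem 5 holds without randomness.
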